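\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\OSA}{OSA}
\DeclareMathOperator{\vect}{vec}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}

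\title{A Short Proof that Orthogonal Self-Attention\\ is Well-Conditioned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Orthogonal Self-Attention (OSA) is an attention mechanism proposed by Zhang and Martens for Transformers without skip connections.
Its main guarantee is a bound on the condition number of the Jacobian at initialisation, whose original proof uses eight lemmas to follow derivatives through each stage of the layer.
In this work, we give a two-step proof which computes none of these derivatives.
By smoothness and compactness, the token-mixing map is the identity plus a map with small Lipschitz constant, and the value-output weights then act as a partial isometry.
The resulting statement is stronger than the original, as it needs no assumption on the orthogonality error of the attention matrix.
The same proof covers a basis computed by the QR decomposition.
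\end{abstract}

\section{Introduction}

Deep stacks of softmax attention layers suffer from rank collapse when their skip connections are removed \citep{dong2021}.
One response is to modify softmax attention so that signals propagate faithfully \citep{he2023}.
Another, due to \citet{zhang2026}, is \textit{Orthogonal Self-Attention (OSA)}, where tokens are mixed by the exponential of a skew-symmetric matrix carrying a learnable scale $\alpha$.
Their main result (Theorem 4.4 there) states that, at initialisation and for bounded inputs, the effective condition number of the Jacobian $\J$ of one head satisfies
\begin{align}\label{eq:original}
    1\le\kappa(\J)\le\frac{1+\delta+C\alpha}{1-\delta-C\alpha}
    \quad\text{whenever } \alpha>0 \text{ and } 1-\delta-C\alpha>0.
\end{align}
Here $C$ is an unspecified constant, and the singular values of the attention matrix are assumed to lie within $\delta$ of $1$.

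The only earlier proof we know of is the original one.
It splits $\J$ into two terms, bounds one of them by $C\alpha$, and applies Weyl's inequality.
Obtaining that bound takes eight lemmas and two nested product-rule expansions, which pass through a normalisation, a Newton--Schulz iteration, a change of basis and the matrix exponential.

In this work, we factor $\alpha$ out of the exponential series \emph{before} differentiating.
The layer then takes the form $(\X+\alpha g(\X))\W$, and all we need to know about $g$ is that it is Lipschitz uniformly in $\alpha\in[0,1]$, which follows from compactness.
We do not split the Jacobian, estimate the exponential, or study the singular values of the Newton--Schulz iterates.
Even skew-symmetry is not needed.

The ingredients are familiar.
\citet{zhang2026} already motivate a small $\alpha$ by the attention matrix being near the identity, and they use the polynomial form of the Newton--Schulz iterates to bound one factor of the Jacobian.
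Layers of the form $x+\alpha g(x)$, with $\alpha$ initialised at zero to make the Jacobian an isometry, are the idea behind ReZero \citep{bachlechner2020}.
The two-sided bound for the identity plus a contraction is classical, and appears for residual layers in \citet[Lemma 2]{behrmann2019}.
Our contribution is to show that these observations are enough to prove Equation \ref{eq:original}, and to remove $\delta$ from it.

\section{Orthogonal Self-Attention}

We recall the construction of \citet{zhang2026} for a single head of dimension $d_v$, where $2d_v\le d$.
We write $\norm{\cdot}_2$ for the spectral norm and $\norm{\cdot}_F$ for the Frobenius norm.
Lipschitz constants always refer to the Euclidean norm of all the entries involved.

An input $\X\in\R^{N\times d}$ gives queries $\Q=\X\W^Q$ and keys $\K=\X\W^K$.
The weights are $\W^Q,\W^K,\W^V\in\R^{d\times d_v}$ and $\W^O\in\R^{d_v\times d}$, and we abbreviate $\U=[\W^Q,\W^K]$ and $\W=\W^V\W^O$.
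The head computes $\OSA(\X)=\A(\X)\X\W$, where
\begin{align}\label{eq:attention}
    \A(\X)=\I_N+\B\left(\exp(\B^\top\bS\B)-\I\right)\B^\top
    \quad\text{and}\quad
    \bS=\frac{\alpha}{\sqrt{d_v}}\left(\Q\K^\top-\K\Q^\top\right).
\end{align}

\subsection{Basis Computation}

The matrix $\B\in\R^{N\times 2d_v}$ approximately orthonormalises $\M=[\Q,\K]=\X\U$.
For a fixed number $K$ of Newton--Schulz steps and a fixed $\epsilon>0$, it is given by $\B=\M_K$, where
\begin{align}\label{eq:ns}
    \M_0=t\M,\qquad
    \M_{k+1}=\tfrac12\M_k(3\I-\M_k^\top\M_k),\qquad
    t=t(\X)=\frac{1}{\norm{\X\U}_F+\epsilon}.
\end{align}
The map $\M\mapsto\M_0$ is smooth away from zero and equals $\M/\epsilon+O(\norm{\M}_F^2)$ near zero.
Hence $\A$ is differentiable at every input.

\subsection{Initialisation}\label{sec:init}

At initialisation, each of $\U$, $\W^V$ and $(\W^O)^\top$ has orthonormal columns.
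In particular $\W^\top\W=(\W^O)^\top\W^O$, and so
\begin{align}\label{eq:init}
    \norm{\U}_2\le1
    \quad\text{and}\quad
    \W^\top\W \text{ is an orthogonal projection of rank } d_v.
\end{align}
These are the only properties of the weights that we use.

\section{Jacobian Analysis}

Let $\J(\X)=\partial\vect\OSA(\X)/\partial\vect\X$, where $\vect$ stacks columns.
Its effective condition number $\kappa(\J(\X))$ is the ratio of its largest singular value to its smallest non-zero one.
Theorem \ref{thm:main} gives Equation \ref{eq:original} with no hypothesis on the singular values of $\A$.
We prove it in Appendix \ref{proof:main}.

\begin{theorem}\label{thm:main}
    For every $\rho>0$ there is a constant $C$, depending only on $\rho$, $K$, $\epsilon$ and the dimensions, with the following property.
    If the weights satisfy Equation \ref{eq:init}, $\norm{\X}_2<\rho$ and $0<C\alpha<1$, then $\J(\X)$ has exactly $Nd_v$ non-zero singular values, all of which lie in $[1-C\alpha,1+C\alpha]$.
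    Consequently,
    \begin{align}
        1\le\kappa(\J(\X))\le\frac{1+C\alpha}{1-C\alpha}\le\frac{1+\delta+C\alpha}{1-\delta-C\alpha}
    \end{align}
    for every $\delta\ge0$ with $1-\delta-C\alpha>0$.
\end{theorem}

The count of non-zero singular values also supplies a step missing from the original proof.
Weyl's inequality shows only that the other $N(d-d_v)$ singular values are at most $C\alpha$, whereas the bound on $\kappa$ needs them to vanish.

\begin{remark}
    \citet[Remark 4.5]{zhang2026} anticipate a version of their result for the QR decomposition under further assumptions on $\M$.
    None are needed.
    If $\B$ has orthonormal columns whose span contains the columns of $\M$, then $\bS^n=\B(\B^\top\bS\B)^n\B^\top$ for $n\ge1$, so $\A=\exp(\bS)$.
    This is Equation \ref{eq:attention} with $\B=\I_N$, to which our proof applies unchanged.
    The conclusion concerns the exact Jacobian of the layer, and not the numerical stability of differentiating through a QR routine.
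\end{remark}

The original argument passes through a bound on $\J_1=\J-\W^\top\otimes\A$, the part of the Jacobian that comes from differentiating $\A$ \citep[Theorem 4.3]{zhang2026}.
Theorem \ref{thm:main} does not rely on this bound.
For completeness, we recover it in Appendix \ref{proof:aux}.

\begin{theorem}\label{thm:aux}
    The constant in Theorem \ref{thm:main} can be chosen so that, for the same weights and inputs, $\norm{\J_1(\X)}_2\le C\alpha$ for all $\alpha>0$.
\end{theorem}

\section{Conclusion}

We have shown that OSA is well-conditioned at initialisation because its token-mixing map is a small perturbation of the identity and its value-output map is a partial isometry.
This holds for any fixed number of Newton--Schulz steps, whether or not the iteration has converged.
As in the original result, the constant $C$ is not explicit, so the theorem does not certify a particular numerical choice of $\alpha$.

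\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

\begin{proof}
\emph{Step 1: token mixing.}
Treat the scalar $t$ in Equation \ref{eq:ns} as a free variable.
Then $\B$ and $\T=d_v^{-1/2}\B^\top(\Q\K^\top-\K\Q^\top)\B$ are polynomials in $(t,\X,\U)$, and $\B^\top\bS\B=\alpha\T$.
In terms of the entire function $\varphi(z)=(e^z-1)/z$, Equation \ref{eq:attention} reads
\begin{align}\label{eq:factor}
    \A=\I_N+\alpha\Psi,\quad\text{where } \Psi=\B\,\T\,\varphi(\alpha\T)\,\B^\top.
\end{align}
Thus $\Psi\X$ is an everywhere smooth function of $(\alpha,t,\X,\U)$, so it has a finite Lipschitz constant $L$ on the compact convex set
\begin{align}
    0\le\alpha\le1,\qquad 0\le t\le1/\epsilon,\qquad \norm{\X}_2\le\rho,\qquad \norm{\U}_2\le1.
\end{align}
Set $C=\max\{1,L(1+\epsilon^{-2})\}$, so that $C\alpha<1$ forces $\alpha<1$.
Now fix $\alpha$ and $\U$, and substitute $t=t(\X)$.
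This function takes values in $[0,1/\epsilon]$, and it is $\epsilon^{-2}$-Lipschitz because $\X\mapsto\norm{\X\U}_F$ is $1$-Lipschitz.
Hence $\A(\X)\X-\X=\alpha\Psi\X$ is $C\alpha$-Lipschitz on the open ball $\norm{\X}_2<\rho$.
On this ball, the Jacobian $\D$ of $\X\mapsto\A(\X)\X$ therefore satisfies $\norm{\D-\I}_2\le C\alpha$.

\medskip
\emph{Step 2: value-output weights.}
We have $\J=\bP\D$, where $\bP=\W^\top\otimes\I_N$ represents right multiplication by $\W$.
By Equation \ref{eq:init}, $\Pi=\bP\bP^\top=\W^\top\W\otimes\I_N$ is an orthogonal projection of rank $Nd_v$, so $\norm{\bP^\top v}=\norm{\Pi v}$ for every $v\in\R^{Nd}$.
Since $\J^\top v=\D^\top\bP^\top v$, Step 1 and the triangle inequality give
\begin{align}
    (1-C\alpha)\norm{\Pi v}\le\norm{\J^\top v}\le(1+C\alpha)\norm{\Pi v}.
\end{align}
Thus $\J^\top$ vanishes on $\ker\Pi$, and on the $Nd_v$-dimensional orthogonal complement it multiplies lengths by factors in $[1-C\alpha,1+C\alpha]$.
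So $Nd_v$ singular values of $\J$ lie in this interval, and the rest are zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:aux}}\label{proof:aux}

\begin{proof}
By the product rule, $\J_1$ represents the map $\bH\mapsto\A'(\X)[\bH]\,\X\W$.
As $\norm{\X\W}_2\le\rho$, it suffices to show that $\A$ is $O(\alpha)$-Lipschitz on the ball, uniformly in the weights.
For $\alpha\le1$, this is Step 1 with $\Psi$ in place of $\Psi\X$.

Let $\alpha\ge1$.
The same reasoning shows that $\B$ and $\T$, which do not involve $\alpha$, are bounded Lipschitz functions of $\X$ on the ball.
Integrating the derivative of $e^{s\Y}e^{(1-s)\Z}$ gives the classical identity \citep[see][Chapter 10]{higham2008}
\begin{align}
    e^{\Y}-e^{\Z}=\int_0^1e^{s\Y}(\Y-\Z)e^{(1-s)\Z}\,ds,
\end{align}
whose infinitesimal form is also used by \citet{zhang2026}.
For skew-symmetric $\Y$ and $\Z$ the exponentials are orthogonal, so $\norm{e^{\Y}-e^{\Z}}_F\le\norm{\Y-\Z}_F$.
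Since $\T$ is skew-symmetric, $e^{\alpha\T}-\I$ has spectral norm at most $2$ and is $O(\alpha)$-Lipschitz.
Hence the product $\B(e^{\alpha\T}-\I)\B^\top=\A-\I_N$ has Lipschitz constant $O(1+\alpha)=O(\alpha)$.

Finally, Theorem \ref{thm:main} remains true when $C$ is increased, so one constant serves for both theorems.
\end{proof}

\section{Further Details on the Constant}

Neither of the following remarks is needed for the proofs above.

\begin{remark}
    The constant can be taken independent of the sequence length.
    If $\bO$ has orthonormal columns, replacing $\X$ by $\bO\X$ leaves $t$ and $\T$ unchanged and replaces $\B$ by $\bO\B$.
    It therefore sends $\Psi$ to $\bO\Psi\bO^\top$ and $\Psi\X$ to $\bO\Psi\X$, and these operations preserve both norms.
    For $N>2d$, any two inputs can be written as $\bO\X$ and $\bO\X'$ with a common $\bO\in\R^{N\times2d}$.
    So the Lipschitz constants in $\X$ obtained for $N=2d$ are valid for all larger $N$.
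\end{remark}

\begin{remark}
    If the singular values of $\A$ lie within $\delta$ of $1$, then Equation \ref{eq:original} holds for \emph{any} $C$ with $\norm{\J_1}_2\le C\alpha$.
    Indeed, $\J_1=\bP(\D-\I_d\otimes\A)$ gives $\Pi\J_1=\J_1$, so $\J=\bP\D'$ with $\D'=\I_d\otimes\A+\bP^\top\J_1$.
    The singular values of $\D'$ lie within $\delta+C\alpha$ of $1$, and Step 2 applies with $\D'$ in place of $\D$.
\end{remark}

\end{document}
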